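\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{\textbf{The Last Iterate of AdaGrad under I.I.D.\ Sampling: Noiseless Lower Bounds, a Sharp Threshold, and Tight Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Ou and Wang proved that AdaGrad-Norm and AdaGrad have no universal \textbf{last-iterate} rate on convex $L$-smooth problems. Their oracle depends on time and history, and they asked which sampling assumptions restore a rate. We show that the answer depends on the initial stepsize $\eta/b_0$. If $\eta/b_0>2/L$, neither method has any universal rate \textbf{even with exact gradients}, on strongly convex functions of two variables with condition number arbitrarily close to one. For all parameter values, every rate can also be violated \textbf{on every sample path} by a memoryless oracle with bounded noise. In contrast, if $\eta/b_0<2/L$ and the losses are i.i.d., convex and $L$-smooth, with sub-Gaussian gradients at a minimizer, then the worst-case expected last-iterate error of AdaGrad-Norm is $\Theta(\log T/\sqrt T)$. This needs neither bounded iterates nor a lower bound on the noise. Finally, under i.i.d.\ additive sub-Gaussian noise and bounded iterates, each method has a universal rate in dimension $d\ge2$ \textbf{if and only if} $\eta/b_0\le2/L$.
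\end{abstract}
\tableofcontents

\section{Introduction}
AdaGrad \cite{duchi,mcmahan} and AdaGrad-Norm \cite{ward} divide a base stepsize $\eta$ by an accumulator that starts at $b_0$ and grows with the observed gradients. On smooth convex problems, there are good rates for their averaged iterates \cite{levy,attiakoren,liu23}. Implementations usually return the last iterate, about which much less is known.

Ou and Wang \cite[Theorem~3.1]{ouwang} found an obstruction. Given any positive $r_T\to0$, they construct one quadratic and one sub-Gaussian oracle for which the iterates are bounded but the expected last-iterate error is not $O(r_T)$. Their oracle reads the iteration counter, remembers whether it has already produced a pulse, and causes a large error only on rare events. It is natural to suspect that the obstruction disappears under ordinary sampling. They close their paper with the problem of finding sampling assumptions that give uniform rates for the unchanged updates.

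We first show that the obstruction needs none of these features. If $\eta L>2b_0$, it occurs with no noise at all. The accumulator can settle just above the value that stabilizes the curvature seen so far. Slightly larger curvature, hidden at a smaller scale, then causes another excursion after an arbitrarily long delay. For arbitrary parameters, the obstruction occurs on every sample path of a two-term finite sum sampled with replacement.

We then prove the converse. Below the threshold, i.i.d.\ sampling of convex $L$-smooth losses restores a uniform rate for AdaGrad-Norm, and we determine its exact order. The difficulty is uniformity in the noise level. The noise may be so weak or so rare that the stepsize stays close to $2/L$ for the entire run, or drops at a random late time.

\subsection{Our contributions}
The results are listed below and compared with \cite{ouwang} in Table~\ref{tab}.
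\begin{enumerate}[leftmargin=*]
\item \textbf{No rate without noise.} For $\eta L>2b_0$, Theorem~\ref{thm:det} violates any prescribed rate with one deterministic run on a $C^2$ strongly convex function.
\item \textbf{No rate on any path of a memoryless oracle.} Theorem~\ref{thm:iid} holds for all parameters and implies \cite[Theorem~3.1]{ouwang}. It removes the dependence on time and history, and replaces the expectation by a bound on every path.
\item \textbf{The exact rate below the threshold.} For $\eta L<2b_0$, Theorem~\ref{thm:norm} bounds the expected last-iterate error of AdaGrad-Norm by $O(T^{-1+\varepsilon}+\sigma_\star\log T/\sqrt T)$, where $\sigma_\star^2$ is the gradient variance at the minimizer. The bound is dimension-free and assumes no trajectory radius. The worst-case order $\log T/\sqrt T$ is attained.
\item \textbf{An exact threshold for both methods.} Theorem~\ref{thm:add} gives $O(\log T/\sqrt T)$ for both methods under additive noise and bounded iterates whenever $\eta L\le2b_0$, including equality.
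\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}lXll@{}}
\toprule
Theorem & Oracle & Parameters & Last iterate\\
\midrule
\cite[3.1]{ouwang} & Depends on time and history & any & No rate in expectation\\
\ref{thm:det} & Exact gradients & $\eta L>2b_0$ & No rate\\
\ref{thm:iid} & Memoryless, bounded noise & any & No rate on any path\\
\ref{thm:norm} & I.i.d.\ convex smooth losses & $\eta L<2b_0$ & $\Theta(\log T/\sqrt T)$\\
\ref{thm:add} & I.i.d.\ additive noise & $\eta L\le2b_0$ & $O(\log T/\sqrt T)$\\
\bottomrule
\end{tabularx}
\caption{Theorem~\ref{thm:norm} concerns AdaGrad-Norm and does not assume bounded iterates. The other rows concern both methods, with bounded iterates.}
\label{tab}
\end{table}

\subsection{Related work}
\paragraph{Last iterates of adaptive methods.}
With exact gradients, the iterates converge on smooth convex functions \cite{traore}. For strongly convex functions, Xie, Wu and Ward \cite{xie} bound the \emph{best} iterate of AdaGrad-Norm for arbitrary $b_0$. They also observe that the distance to the minimizer decreases once $b_t>\eta L/2$. Theorem~\ref{thm:det} shows that their guarantee for arbitrary $b_0$ has no last-iterate analogue. Last-iterate rates are known for modified updates \cite{liu23,liu25}. Preobrazhenskaia et al.\ \cite{preo} obtain the tight rate $T^{-1/4}$ for deterministic nonsmooth problems with a horizon-dependent $\eta$, and leave the smooth, stochastic and coordinate-wise cases open. We know of no published uniform last-iterate rate for the unchanged stochastic updates on general smooth convex problems. Adaptive methods have been observed to operate near their stability threshold \cite{cohen}, which is the regime our first construction exploits.

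\paragraph{Last iterates of SGD.}
We use the suffix-averaging argument of Shamir and Zhang \cite{shamir}. Rates for smooth convex problems with deterministic stepsizes appear in \cite{liuzhou,garrigos,attia25}. The work closest to our upper bound is that of Schliserman and Koren \cite{sk}, who prove a $\widetilde O(1/T)$ rate under interpolation for every constant stepsize below $2/L$. Step~2 of Lemma~\ref{lem:window} is a localized form of their block-deletion argument. That argument needs two runs to share a stepsize, so it does not apply directly to AdaGrad. We add a comparison with a frozen-stepsize run, and a weighting that pays for the windows in which the accumulator grows.

\paragraph{Stability and logarithmic lower bounds.}
Attia and Koren \cite{attiakoren} control the trajectory of unprojected AdaGrad-Norm with high probability. Lemma~\ref{lem:apriori} is an estimate of the same kind for our sampling model. Replacing the stepsize by a predictable proxy is standard \cite{ward,attiakoren}. The lower bound in Theorem~\ref{thm:norm} adapts the shallow hinge of \cite[Theorem~3.10]{ouwang}, and a related bound for the last iterate of the subgradient method is in \cite{beretta}. We include it to certify tightness and claim no new idea there.

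\section{Preliminaries and setup}
\paragraph{Problem and notation.}
We minimize a convex function $f:\R^d\to\R$ that is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Fix a minimizer $x^\star$, and put $\Delta(x)=f(x)-f(x^\star)$ and $\Delta_t=\Delta(x_t)$. The initial point $x_1$ is deterministic. A class of instances has a \emph{universal rate} if there is a positive sequence $r_T\to0$ with $\E\Delta_T=O(r_T)$ on every instance. Our negative results exclude this even with instance-dependent constants. Our upper bounds have uniform constants.

\paragraph{Oracle and filtration.}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ samples, let $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$, and write $\E_t=\E[\,\cdot\mid\mathcal F_{t-1}]$. A quantity used at time $t$ is \emph{predictable} if it is $\mathcal F_{t-1}$-measurable.

\begin{assumption}[I.i.d.\ convex smooth losses]\label{ass:loss}
We have $f(x)=\E F(x,\zeta_1)$ and $g_t=\nabla F(x_t,\zeta_t)$, where $F$ is measurable and every $F(\cdot,\zeta)$ is convex and $L$-smooth. The mean-zero vectors $\xi_t=\nabla F(x^\star,\zeta_t)$ satisfy $\E\exp(\|\xi_t\|^2/\sigma^2)\le e$.
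\end{assumption}
We write $\sigma_\star^2=\E\|\xi_t\|^2$, which lies in $[0,\sigma^2]$.
\begin{assumption}[I.i.d.\ additive noise]\label{ass:add}
Assumption~\ref{ass:loss} holds with $F(x,\zeta)=f(x)+\ip{\zeta}{x}$, so that $g_t=\nabla f(x_t)+\xi_t$.
\end{assumption}
\begin{assumption}[Bounded iterates]\label{ass:bdd}
Almost surely, $\|x_t-x^\star\|\le D$ for all $t$.
\end{assumption}
Exact gradients satisfy Assumptions~\ref{ass:loss} and~\ref{ass:add} for every $\sigma>0$.

\paragraph{Algorithms.}
Split the coordinates into blocks, indexed by $i$. For $\eta,b_0>0$, let
\begin{equation}\label{eq:alg}
 b_{t,i}^2=b_0^2+\sum_{s=1}^t\|g_{s,i}\|^2,\qquad
 x_{t+1,i}=x_{t,i}-\eta\,\frac{g_{t,i}}{b_{t,i}}.
\end{equation}
AdaGrad has one block per coordinate. AdaGrad-Norm has a single block, with accumulator $b_t$.

\section{Main results}
We begin with the two negative results and continue with the two upper bounds. Complete proofs are in the appendices.

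\subsection{No universal rate with exact gradients}
\begin{theorem}[Arbitrarily slow convergence without noise]\label{thm:det}
Let $L,b_0,\eta,D,\varepsilon_0>0$ with $\eta L>2b_0$. Choose either algorithm and any positive sequence $r_T\to0$. There are an $L$-smooth, strongly convex $f\in C^2(\R^2)$ with condition number at most $1+\varepsilon_0$, a point $x_1$, and times $T_n\to\infty$ such that the run with $g_t=\nabla f(x_t)$ satisfies Assumption~\ref{ass:bdd}, converges to $x^\star$, and has
\[
 \Delta_{T_n}/r_{T_n}\longrightarrow\infty .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Both coordinates oscillate and decay, one faster than the other. Once the faster one is negligible, a tiny local change of $f$ sends it exactly to zero. We can then raise its curvature near the origin just past the stability limit without affecting the run. At an arbitrarily late time, a second tiny change makes this coordinate nonzero. It grows until the accumulator stabilizes it, reaching a size bounded below independently of the delay. It is now the slower coordinate, and the roles are exchanged. See Appendix~\ref{app:det}.
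\end{proof}

\begin{remark}
The function depends on the algorithm and on $(r_T)$, but not on a horizon. Gradient descent with a suitable constant stepsize contracts the distance to its minimizer by a factor at most $\varepsilon_0$ per step.
\end{remark}

\subsection{No universal rate on any path of a memoryless oracle}
\begin{theorem}[Pathwise failure for all parameters]\label{thm:iid}
Let $L,\sigma,b_0,\eta,D>0$ and $f(x)=\ell x^2/2$ on $\R$, where $\ell=\min\{L,b_0/(2\eta)\}$. Let $|x_1|\le\min\{D,\eta\}/4$. For every positive sequence $r_T\to0$ there are a function $\psi:\R\to[0,\sigma]$ and deterministic times $T_n\to\infty$ with the following property. For \emph{every} sequence of signs $\zeta_t\in\{-1,1\}$, both algorithms with
\[
 g_t=f'(x_t)+\zeta_t\psi(x_t)
\]
satisfy $\sup_t|x_t|\le D$, $x_t\to0$, and $\Delta_{T_n}\ge n\,r_{T_n}$ for all $n\ge2$. The function $\psi$ is continuous on $\R\setminus\{0\}$, and on all of $\R$ if $x_1\ne0$.
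\end{theorem}
\begin{proof}[Proof sketch]
Apply small pulses at very sparse times. For generic pulse sizes, the current position determines the current time, whatever the earlier signs were. The pulse schedule can therefore be stored in a function of the position. See Appendix~\ref{app:iid}.
\end{proof}

\begin{remark}
I.i.d.\ uniform signs and $x_1=0$ give \cite[Theorem~3.1]{ouwang}. For $x_1\ne0$, the oracle samples uniformly from the two $C^1$ losses $f(x)\pm\int_0^x\psi$. Thus i.i.d.\ sampling alone gives no rate, however small the stepsize. Some condition on the individual losses is needed.
\end{remark}

\subsection{The exact rate of AdaGrad-Norm below the threshold}
\begin{theorem}[Tight last-iterate rate]\label{thm:norm}
Let $L,\sigma,b_0,\eta,D>0$ with $\eta L<2b_0$, and consider AdaGrad-Norm.
\begin{enumerate}
\item For every $\varepsilon>0$ there is $C=C(L,\sigma,b_0,\eta,D,\varepsilon)$ such that, under Assumption~\ref{ass:loss} and $\|x_1-x^\star\|\le D$, for all $T\ge2$,
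\begin{equation}\label{eq:main}
 \E\Delta_T\le C\left(\frac1{T^{1-\varepsilon}}+\frac{\sigma_\star\log T}{\sqrt T}\right).
\end{equation}
\item For every sufficiently large $T$, some one-dimensional instance satisfying Assumption~\ref{ass:add}, with $x_1=x^\star$, has $\E\Delta_T\ge2^{-10}\eta\sigma\log T/\sqrt T$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
If $\sigma_\star^2T$ exceeds a power of $\log T$, the late stepsizes are small and suffix averaging applies. Otherwise the accumulator stays polylogarithmic with high probability. We then pass from the last $Km$ iterates to the last $m$, for a large constant $K$. While the accumulator grows by a factor at most $1+1/K$, the run is close to constant-stepsize SGD, and this passage costs a factor $O(\log^3K)$. Larger growth is absorbed by the weight $b_{t-1}^{-M}$ with $M=O(\log\log T)$. The total loss over all scales is $O(T^\varepsilon)$. See Appendix~\ref{app:norm}.
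\end{proof}

\begin{remark}
Under interpolation, where $\sigma_\star=0$, the rate is $T^{-1+o(1)}$. The instance of Theorem~\ref{thm:det} satisfies Assumption~\ref{ass:loss}, so the constant $2$ in the hypothesis cannot be increased.
\end{remark}

\subsection{An exact threshold for both methods under additive noise}
\begin{theorem}[Sharp threshold]\label{thm:add}
Let $L,\sigma,b_0,\eta,D>0$. If $\eta L\le2b_0$, then under Assumptions~\ref{ass:add} and~\ref{ass:bdd} both algorithms satisfy
\[
 \E\Delta_T\le C\,\frac{\log T}{\sqrt T}\qquad(T\ge2),
\]
where $C$ depends only on $L,\sigma,b_0,\eta,D$ and, for coordinate-wise AdaGrad, on $d$. Consequently, for either algorithm and each $d\ge2$, the instances satisfying these two assumptions have a universal rate if and only if $\eta L\le2b_0$.
\end{theorem}
\begin{proof}[Proof sketch]
The regret against a past iterate is bounded by the later growth of the accumulators. Up to noise terms, the descent inequality bounds this growth by a multiple of the later decrease of $f$. The extra term has the same effect as repeating the last iterate about $T^{1/4}$ times, which suffix averaging tolerates. See Appendix~\ref{app:add}.
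\end{proof}

\section{Conclusion}
The lack of a last-iterate rate for AdaGrad is not an artifact of time-dependent noise. Above the initial stepsize $2/L$, it occurs with exact gradients. Below that value it still occurs for memoryless oracles, but convexity and smoothness of the sampled losses give AdaGrad-Norm the exact rate $\log T/\sqrt T$.

Three questions are not settled here. Under Assumption~\ref{ass:loss} alone, we treat neither coordinate-wise AdaGrad nor the boundary case $\eta L=2b_0$. We also do not know whether the logarithm in Theorem~\ref{thm:add} is necessary, because our lower-bound instances have no common trajectory radius.

\appendix
\section*{APPENDIX}
Each appendix proves one theorem. Estimates used by both upper bounds are collected in Appendix~\ref{app:shared}.

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
The substitution $x=\frac\eta2\tilde x$, $f(x)=\frac{\eta b_0}2\tilde f(\tilde x)$ reduces the problem to $\eta=2$, $b_0=1$ and $L>1$. In this appendix $b_{t,i}$ is the accumulator applied to coordinate $i$, so $b_{t,1}=b_{t,2}$ for AdaGrad-Norm. Its limit is $b_{\infty,i}$.

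Fix $0<\varepsilon\le1/100$ with $1+\varepsilon\le L$, $5\varepsilon\le D$ and $(1+\varepsilon)/(1-\varepsilon)\le1+\varepsilon_0$. Call $f\in C^2(\R^2)$ \emph{admissible} if $f(0)=0$, $\nabla f(0)=0$ and $\|\nabla^2f-I\|\le\varepsilon$ everywhere.

\subsection{A small instability causes a small excursion}
\begin{lemma}\label{lem:excursion}
Let $f$ be admissible with $\nabla^2f\preceq\operatorname{diag}(\ell_1,\ell_2)$ and $\ell_i\le2$, and let $0<\delta\le1$. Run either algorithm from a state with $f(x_s)\le\delta^2$ and $b_{s-1,i}\ge\max\{1,\ell_i-\delta\}$. Then $\|x_t\|\le5\delta$ for $t\ge s$, $b_{\infty,i}\le b_{s-1,i}+22\delta$, and $x_t\to0$.
\end{lemma}
\begin{proof}
Put $\omega_{t,i}=g_{t,i}^2/b_{t,i}$. Both algorithms satisfy
\[
 \tfrac12\omega_{t,i}\le b_{t,i}-b_{t-1,i}\le\omega_{t,1}+\omega_{t,2},\qquad
 f(x_{t+1})\le f(x_t)+2\sum_i\omega_{t,i}\Bigl(\frac{\ell_i}{b_{t,i}}-1\Bigr).
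\]
For each $i$, the $\omega_{t,i}$ with $b_{t,i}\le\ell_i$ sum to at most $2\delta$, and for them $\ell_i/b_{t,i}-1\le\delta$. The positive terms in the descent inequality thus total at most $8\delta^2$. Hence $f(x_t)\le9\delta^2$ and $\|x_t\|\le5\delta$.

Since $f\ge0$, the negative terms total at most $9\delta^2$ in absolute value. If $b_{t,i}>\ell_i+\delta$, then $1-\ell_i/b_{t,i}\ge\delta/3$, so all such $\omega_{t,i}$ sum to at most $14\delta$. The others sum to at most $4\delta$ per coordinate. This bounds $b_{\infty,i}$. It follows that $g_t\to0$, and so $x_t\to0$.
\end{proof}

We will take $\|x_1\|\le\varepsilon$. The lemma with $\ell_i=1+\varepsilon$ and $\delta=\varepsilon$ then gives, for \emph{every} admissible function,
\begin{equation}\label{eq:global}
 \|x_t\|\le D,\qquad 1\le b_{t,i}\le1.22,\qquad x_t\to0 .
\end{equation}
If $g_{t,i}=\ell x_{t,i}$ with $|\ell-1|\le\varepsilon$, then
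\begin{equation}\label{eq:mult}
 x_{t+1,i}=-(2\ell/b_{t,i}-1)\,x_{t,i},
\end{equation}
and the factor in parentheses is positive as long as $b_{t,i}\le3/2$.

\subsection{The inductive construction}
We write $x=(u,w)$, where the roles of the two coordinates alternate between stages. Fix a smooth $\chi$ that equals $1$ on the ball of radius $1/2$ and is supported in the unit ball. A \emph{bump} at $p$, with radius $r$ and strength $a$, is the function
\[
 x\longmapsto a\,(u-p_u)\,\chi\bigl((x-p)/r\bigr).
\]
Its gradient at $p$ is $(a,0)$. By scaling, there is $C_\chi\ge1$ such that its Hessian has norm at most $C_\chi|a|/r$, and the Hessian of $\frac12u^2\chi(x/\rho)$ has norm at most $C_\chi$ for all $\rho>0$. Let $\alpha_n=\varepsilon2^{-n}/(10C_\chi)$.

At stage $n$ we have an admissible $f_n$ and a time $T_n$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\|\nabla^2f_n-I\|\le\varepsilon(1-2^{-n})$, and $f_n=\frac12(\ell_uu^2+\ell_ww^2)$ on an open ball $U$ centered at $0$.
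\item The run on $f_n$ never visits $0$, and $w_t\ne0$ for all large $t$.
\item The \emph{margins} $m_i=b_{\infty,i}/\ell_i-1$ satisfy $0<m_w<m_u<\alpha_n$ and $m_w<\alpha_{n+1}$.
\end{enumerate}
For $n=1$, take $T_1=1$ and the quadratic with $1/\ell_u=1+\alpha_1/2$ and $1/\ell_w=1+\alpha_1/4$. By Lemma~\ref{lem:excursion}, $b_{\infty,i}\to1$ as $x_1\to0$. So (a)--(c) hold for a small $x_1$ with nonzero coordinates, which we now fix. We pass from stage $n$ to stage $n+1$ in four steps.

\paragraph{Step 1: remove the faster coordinate.}
By \eqref{eq:mult} and (c), $u_t/w_t\to0$. Choose $q\in(0,1)$ and $t_0$ such that $x_t\in U$ and $w_t\ne0$ for $t\ge t_0$, and $2\ell_w/b_{t_0-1,w}-1\le q$. All runs below agree with the present one up to time $t_0$. In each of them, a later step with $g_{t,w}=\ell_ww_t\ne0$ satisfies
\begin{equation}\label{eq:w}
 0<|w_{t+1}|\le q|w_t|.
\end{equation}

Take $N>\max\{t_0,T_n\}$ and add a bump at $x_N$ with radius $(1-q)|w_N|/2$. Its support lies in $\{q|w_N|<|w|<|w_N|/q\}$. It therefore misses $x_t$ for $t_0\le t<N$. For large $N$ it also misses the finitely many nonzero points $x_t$ with $t<t_0$. Choose the strength $a$ so that
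\[
 \ell_uu_N+a=\frac{\tilde b\,u_N}{\sqrt{4-u_N^2}},\qquad
 \tilde b^2=\begin{cases}b_{N-1,u}^2&\text{for AdaGrad},\\ b_{N-1,u}^2+\ell_w^2w_N^2&\text{for AdaGrad-Norm}.\end{cases}
\]
Substitution in \eqref{eq:alg} gives $u_{N+1}=0$. Since $|a|\le3|u_N|=o(|w_N|)$, the Hessian of the bump has norm at most $\alpha_n$ for large $N$.

By \eqref{eq:w}, the new run afterwards stays on the axis $u=0$, inside $U$ and outside the bump. Its squared gradients from time $N$ on sum to $O(u_N^2+w_N^2)$. Hence its limiting accumulators $\beta_u,\beta_w$ tend to the old ones as $N\to\infty$. Fix $N$ so large that, in addition,
\begin{equation}\label{eq:beta}
 0<\beta_u/\ell_u-1<\alpha_n,\qquad 0<\beta_w/\ell_w-1<\alpha_{n+1}.
\end{equation}

\paragraph{Step 2: raise its curvature.}
Choose $\rho>0$ such that the ball $\{\|x\|\le\rho\}$ lies in $U$ and misses the bump and $x_1,\dots,x_N$. For a small $0<\delta\le\min\{\alpha_n,\rho/40\}$, put $\ell=\beta_u+\delta$ and add
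\[
 \tfrac12(\ell-\ell_u)\,u^2\chi(x/\rho).
\]
By \eqref{eq:beta}, its Hessian has norm at most $3C_\chi\alpha_n$. Its gradient vanishes on the axis $u=0$, so the run does not change. On $\{\|x\|\le\rho/2\}$ the objective is now $Q=\frac12(\ell u^2+\ell_ww^2)$.

\paragraph{Step 3: restart it at a late time.}
Take $M>N$ and add a bump at $x_M$ with radius $r=(1-q)|w_M|/2$ and strength $\alpha_nr/C_\chi$. Call the result $f_{n+1}$. As in Step~1, for large $M$ this bump misses the earlier iterates. Now $u_{M+1}\ne0$. As $M\to\infty$, we have $x_{M+1}\to0$ and $b_{M,i}\to\beta_i$. Given $\delta$, fix $M$ so large that
\begin{equation}\label{eq:M}
 Q(x_{M+1})\le\delta^2,\quad |b_{M,i}-\beta_i|\le\frac\delta4,\quad
 \frac{4w_M^2}{1-q^2}\le\frac\delta4,\quad \sup_{t>M}r_t\le\frac{\delta^2}{32(n+1)}.
\end{equation}
Run the algorithm on $Q$ from this state. Lemma~\ref{lem:excursion}, applied with $2\delta$, gives $\|x_t\|\le10\delta\le\rho/4$, $x_t\to0$, and $|b_{\infty,i}-\beta_i|\le45\delta$. By \eqref{eq:w}, this run misses the second bump. It is therefore the actual run on $f_{n+1}$.

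We have $b_{\infty,u}>\ell$, since otherwise \eqref{eq:mult} would make $|u_t|$ positive and nondecreasing. The new margins thus satisfy
\[
 0<m_u\le45\delta,\qquad |m_w-(\beta_w/\ell_w-1)|\le46\delta .
\]
By \eqref{eq:beta}, choosing $\delta$ small enough gives (c) for $n+1$ with $u$ and $w$ exchanged. Property (b) follows from \eqref{eq:mult} and \eqref{eq:w}. Property (a) holds because both bumps miss the origin and
\begin{equation}\label{eq:incr}
 \|\nabla^2(f_{n+1}-f_n)\|\le5C_\chi\alpha_n=\varepsilon2^{-n-1}.
\end{equation}

\paragraph{Step 4: bound the excursion from below.}
Let $\tau>M$ be the first time with $b_{\tau,u}>\ell-\delta/2$. For $M<t<\tau$, \eqref{eq:mult} gives $|u_{t+1}|\ge(1+\delta/2)|u_t|$. Hence $\sum_{t=M+1}^\tau u_t^2\le2u_\tau^2/\delta$. Also $b_{\tau,u}-b_{M,u}\ge\delta/4$. Using \eqref{eq:w} and \eqref{eq:M},
\[
 \frac\delta2\le b_{\tau,u}^2-b_{M,u}^2\le4\sum_{t=M+1}^\tau(u_t^2+w_t^2)\le\frac{8u_\tau^2}\delta+\frac\delta4 .
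\]
With $T_{n+1}=\tau$, we obtain $\|x_{T_{n+1}}\|^2\ge\delta^2/32\ge(n+1)\,r_{T_{n+1}}$.

\subsection{The limit}
By \eqref{eq:incr}, the functions $f_n$ converge in $C^2$ on compact sets to an admissible $f$. The three changes made after stage $n$ vanish near $x_1,\dots,x_{T_n}$, and so do all later changes. The runs on $f$ and $f_n$ therefore agree through time $T_n$. For $n\ge2$ this gives
\[
 \Delta_{T_n}\ge\tfrac{1-\varepsilon}2\|x_{T_n}\|^2\ge\tfrac n3\,r_{T_n}.
\]
Boundedness and convergence follow from \eqref{eq:global}.\qed

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
The two algorithms coincide in dimension one. Put $d_0=\min\{D,\eta\}/4$ and $\mu_n=\min\{\sigma,b_0d_0/\eta\}/n$. We first build an auxiliary process with noise $\zeta_tm_n$ at times $t=\tau_n$ and no noise at other times. Here $1=\tau_1<\tau_2<\cdots$ and $m_n\in[\mu_n/2,\mu_n]$.

A \emph{node} is a time $t$ together with the signs of the pulses before $t$. Each node determines a position $x_t$. We add pulses one at a time and maintain the property
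\begin{equation}\label{eq:inj}
 \text{distinct nodes have distinct positions, and $x_t\ne0$ for $t\ge2$.}
\end{equation}

\paragraph{Choosing the time.}
A noiseless step satisfies $x_{t+1}=(1-\eta\ell/b_t)x_t$ with $0<\eta\ell/b_t\le1/2$. Hence
\[
 b_t-b_{t-1}\le\ell^2x_t^2/b_t\le(\ell/\eta)(x_t^2-x_{t+1}^2).
\]
Let $n\ge2$ and suppose that $n-1$ pulses are fixed. On the finitely many branches, the accumulators are then bounded by some $B$, and $x_t\to0$. A pulse of size $m\in[\mu_n/2,\mu_n]$ at time $\tau$ gives
\[
 |x_{\tau+1}|\ge\frac{\eta\mu_n}{\sqrt{4B^2+\mu_n^2}}-o(1)\qquad(\tau\to\infty),
\]
uniformly in the branch, the sign and $m$. We can therefore choose $\tau_n>\tau_{n-1}$ such that always $|x_{\tau_n}|\le d_0/n$ and $\Delta_{\tau_n+1}\ge n\,r_{\tau_n+1}$. Put $T_n=\tau_n+1$. For every $n\ge1$,
\begin{equation}\label{eq:small}
 |x_t|\le|x_{\tau_n}|+\eta\mu_n/b_0\le2d_0/n\qquad(\tau_n\le t\le\tau_{n+1}).
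\end{equation}

\paragraph{Choosing the size.}
Let $n\ge1$ and consider a node later than $\tau_n$. Let $y$ be the position of its ancestor at time $\tau_n$, and let $\zeta$ be the sign of its $n$th pulse. Its position is a real-analytic function of the pulse size $m\in\R$. As $m\to\pm\infty$, the pulse moves the iterate by $\mp\zeta\eta$ and the later stepsizes vanish. The position thus tends to $y\mp\zeta\eta$.

Each such function is therefore nonconstant. Since $|y|<\eta$, nodes with different pairs $(y,\zeta)$ give different functions. By the induction hypothesis, nodes with the same pair lie on one branch, along which $|x_t|$ strictly decreases unless it is zero. A nonzero analytic function has countably many zeros, and there are countably many nodes. So all but countably many $m_n\in[\mu_n/2,\mu_n]$ give \eqref{eq:inj}.

\paragraph{Removing the clock.}
Let $V$ consist of $0$ and the positions of all nodes in the final process. There are finitely many nodes at each time, so by \eqref{eq:small} the only accumulation point of $V$ is $0$. At each nonzero position $p$ of a node at time $\tau_n$, place a tent of height $m_n$ and half-width $\frac13\operatorname{dist}(p,V\setminus\{p\})$. Let $\psi$ be the sum of these tents. They are disjoint, they accumulate only at $0$, and their heights tend to zero. Hence $\psi$ is continuous with values in $[0,\sigma]$. If $x_1=0$, redefine $\psi(0)=m_1$.

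By \eqref{eq:inj}, $\psi$ equals $m_n$ at the nodes at time $\tau_n$ and vanishes at nodes at all non-pulse times. By induction on $t$, the memoryless oracle reproduces the auxiliary process for every sign sequence. The theorem follows from \eqref{eq:small} and the choice of $\tau_n$.\qed

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
The letter $C$ denotes constants that depend only on $L,\sigma,b_0,\eta,D$, and $\Lambda$ denotes quantities of the form $C(\log T)^C$. Both may change from line to line. Each step has length at most $\eta$, so $\Delta_T\le CT^2$ on every path. In particular, we may assume that $T$ is large.

\subsection{Shared estimates}\label{app:shared}
For a nonnegative sequence $(p_t)$ ending at index $T$, let $P(j)$ be the average of its last $j$ terms. The next lemma is a form of the argument in \cite{shamir}.
\begin{lemma}\label{lem:suffix}
Let $\kappa,\varrho\ge0$ and $1\le m\le n$. Suppose that $(1-\kappa)P(j)\le p_{T-j+1}+\varrho$ for $m<j\le n$. Then $P(m)\le e^{\kappa H}(P(n)+\varrho H)$, where $H=1+\log(n/m)$.
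\end{lemma}
\begin{proof}
The identity $(j-1)P(j-1)=jP(j)-p_{T-j+1}$ gives $P(j-1)\le(1+\frac\kappa{j-1})P(j)+\frac\varrho{j-1}$. Iterate and use $\sum_{j=m}^{n-1}1/j\le H$.
\end{proof}

We also use the standard regret bound \cite{duchi}. If $\|x_t-y\|\le\rho$ for $s\le t\le T$, then
\begin{equation}\label{eq:regret}
 \sum_{t=s}^T\ip{g_t}{x_t-y}\le\sum_i\Bigl[\frac{b_{s-1,i}}{2\eta}\|x_{s,i}-y_i\|^2+\Bigl(\frac{\rho^2}{2\eta}+\eta\Bigr)(b_{T,i}-b_{s-1,i})\Bigr].
\end{equation}
It follows by expanding $b_{t,i}\|x_{t+1,i}-y_i\|^2$, summing by parts, and using $\|g_{t,i}\|^2/b_{t,i}\le2(b_{t,i}-b_{t-1,i})$.

Finally, let $\xi$ be $\xi_t$ or one of its blocks. Splitting at $\|\xi\|^2=2\sigma^2\log T$ gives
\begin{equation}\label{eq:trunc}
 \E\|\xi\|^3+\E\|\xi\|^4\le C\log T\cdot\E\|\xi\|^2+C/T.
\end{equation}

\subsection{The trajectory and the accumulator}
Put $z_t=x_t-x^\star$, $h_t=\eta/b_t$, $v=\sigma_\star^2$ and $N=1+\sqrt{vT}$. Define
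\[
 \phi_t(x)=F(x,\zeta_t)-F(x^\star,\zeta_t)-\ip{\xi_t}{x-x^\star},\qquad u_t=\nabla\phi_t(x_t).
\]
Then $g_t=u_t+\xi_t$. The functions $\phi_t$ are i.i.d., convex, $L$-smooth and nonnegative, and they vanish at $x^\star$. Moreover, $\E\phi_t(x)=\Delta(x)$ and $\|\nabla\phi_t\|^2\le2L\phi_t$.

\begin{lemma}\label{lem:apriori}
We have $\E\max_{t\le T+1}\|z_t\|^2\le C\log T$. There are also $1\le R\le\Lambda$ and an event $\mathcal G$ of probability at least $1-3T^{-4}$ on which
\[
 \|z_t\|\le R\quad\text{and}\quad|b_t-\sqrt{vt}|\le R\sqrt N\qquad(t\le T).
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|_p$ for the $L^p$ norm. Burkholder's inequality \cite{burk}, combined with Doob's, states that real martingale differences $d_t$ satisfy
\begin{equation}\label{eq:burk}
 \Bigl\|\max_{n\le T}\Bigl|\sum_{t\le n}d_t\Bigr|\Bigr\|_p\le p\,\Bigl\|\Bigl(\sum_{t\le T}d_t^2\Bigr)^{1/2}\Bigr\|_p\qquad(p\ge2).
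\end{equation}
Let $2\le p\le\log T$. Put $\bar r=\max_{t\le T+1}\|z_t\|$, $\bar\xi=\max_{t\le T}\|\xi_t\|$ and $\Theta=(\log T+\bar\xi^2)^{1/2}$. A union bound gives $\|\Theta\|_{2p}\le C\sqrt{\log T}$. Since $\|g_t\|\le L(D+\eta T)+\bar\xi$,
\[
 \sum_{t\le T}h_t^2\|g_t\|^2\le\eta^2\log(b_T^2/b_0^2)\le C\Theta^2 .
\]

Convexity gives $\ip{g_t}{z_t}\ge\ip{\xi_t}{z_t}$. Hence $\min\{\ip{g_t}{z_t},\ip{\xi_t}{z_t}_+\}$ is at least $\ip{\xi_t}{z_t}$ and has nonnegative conditional mean. Multiply its positive part by a predictable factor in $[0,1]$ that makes this mean zero. The result is a martingale difference $Y_t$ with
\[
 Y_t\le\ip{g_t}{z_t},\qquad |Y_t|\le\|z_t\|\min\{\|g_t\|,\|\xi_t\|\}.
\]
Expanding $\|z_{t+1}\|^2$ and using $\sum_t(h_{t-1}-h_t)\le h_0$, we get
\[
 \bar r^2\le D^2+2\max_{n\le T}\Bigl|\sum_{t\le n}h_{t-1}Y_t\Bigr|+2h_0\bar\xi\bar r+C\Theta^2 .
\]
The two bounds on $|Y_t|$ also give
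\[
 \sum_th_{t-1}^2Y_t^2\le\bar r^2\sum_t\bigl[h_t^2\|g_t\|^2+(h_{t-1}^2-h_t^2)\bar\xi^2\bigr]\le C\bar r^2\Theta^2 .
\]
By \eqref{eq:burk} and Cauchy--Schwarz, $\|\bar r\|_{2p}^2\le C\log T+Cp\sqrt{\log T}\,\|\bar r\|_{2p}$. Thus $\|\bar r\|_{2p}\le Cp\sqrt{\log T}$. Taking $p=2$ proves the first claim.

Now take $p=\log T$ and set
\[
 \Xi_n^2=\sum_{t\le n}\|\xi_t\|^2,\qquad V=\max_{n\le T}|\Xi_n^2-vn|,\qquad Z=\Bigl|\sum_{t\le T}\ip{\xi_t}{z_t}\Bigr|.
\]
The square functions of the martingales in $V$ and $Z$ are at most $\bar\xi\,\Xi_T+v\sqrt T$ and $\bar r\,\Xi_T$. So \eqref{eq:burk} gives $\|V\|_p+\|Z\|_p\le\Lambda(\|\Xi_T\|_{2p}+N)$. Since $\|\Xi_T\|_{2p}^2\le N^2+\|V\|_p$, we obtain $\|V\|_p+\|Z\|_p\le\Lambda N$.

Let $\mathcal G$ be the event that each of $\bar r,V,Z$ is at most $e^4$ times its $L^p$ norm. Markov's inequality gives the stated probability. Put $U^2=\sum_{t\le T}\|u_t\|^2$. The triangle inequality in $\ell^2$ gives
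\[
 |b_t-\sqrt{vt}|\le b_0+U+\sqrt V .
\]
On $\mathcal G$, cocoercivity and \eqref{eq:regret} now yield
\[
 U^2\le L\sum_{t\le T}\ip{u_t}{z_t}\le\Lambda b_T+LZ\le\Lambda(U+N).
\]
Hence $U\le\Lambda\sqrt N$, which proves the second claim.
\end{proof}

The complement of $\mathcal G$ contributes at most $CT^{-2}$ to $\E\Delta_T$. We distinguish two cases according to a threshold $N_0=C_0(\log T)^{C_0}\ge100R^2$, where $C_0$ is a sufficiently large constant.

Below, to \emph{telescope} a one-step inequality means the following. We multiply it by a predictable nonincreasing indicator $I_t$, take expectations, use $I_{t+1}\le I_t$ on the left, and sum over $t$.

\subsection{Large noise}
Suppose $N\ge N_0$, and put $k=\lceil T/2\rceil+1$. On $\mathcal G$ we have $N/2\le b_{k-1}\le b_T\le2N$. For $t\ge k$, let
\[
 I_t=\one\{b_{k-1}\ge N/2,\ \max_{s\le t}\|z_s\|\le R\},\qquad p_t=\E[I_th_{t-1}\Delta_t].
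\]
Suppose $I_t=1$, and let $y$ be predictable with $\|y-x^\star\|\le R$. Since $0\le h_{t-1}-h_t\le h_{t-1}^3\|g_t\|^2/(2\eta^2)$,
\[
 \|x_{t+1}-y\|^2\le\|x_t-y\|^2-2h_{t-1}\ip{g_t}{x_t-y}+h_{t-1}^2\|g_t\|^2+CRh_{t-1}^3\|g_t\|^3 .
\]
We have $\E_t\|g_t\|^2\le4L\Delta_t+2v$. Also $\E_t\|g_t\|^3\le\Lambda(\Delta_t+v)$, by $\|u_t\|\le LR$, \eqref{eq:trunc} and $v\ge1/T$. This $\Lambda$ does not depend on $C_0$, and $h_{t-1}\le2\eta/N\le2\eta/N_0$. So for large $C_0$ the last two terms have conditional mean at most
\[
 Ch_{t-1}^2(\Delta_t+v)\le2\kappa h_{t-1}\Delta_t+C/T,\qquad\kappa=1/\log T.
\]
By convexity of $f$,
\[
 \E_t\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2h_{t-1}\bigl((1-\kappa)\Delta_t-\Delta(y)\bigr)+C/T .
\]

Telescope from time $k$ with $y=x^\star$. By the first claim of Lemma~\ref{lem:apriori}, $P(n)\le C\log T/T$ for $n=T-k+1$. Next, telescope from time $s=T-j+1\ge k$ with $y=x_s$. Since $I_th_{t-1}\le I_sh_{s-1}$ for $t\ge s$, we get $(1-\kappa)P(j)\le p_s+C/T$.

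Lemma~\ref{lem:suffix} with $m=1$ gives $p_T\le C\log T/T$. On $\mathcal G$ we have $I_Th_{T-1}\ge\eta/(2N)$. Therefore
\[
 \E\Delta_T\le CN\log T/T+CT^{-2}\le C\sigma_\star\log T/\sqrt T .
\]

\subsection{Small noise}
Suppose $N<N_0$. Then $v\le\Lambda/T$, and on $\mathcal G$ we have $b_T\le B$ for a deterministic $B\in[b_0,\Lambda]$. Now let
\[
 I_t=\one\{b_{t-1}\le B,\ \max_{s\le t}\|z_s\|\le R\}.
\]
Define $\theta\in(0,1)$ by $h_0L=2(1-\theta)$. This is where $\eta L<2b_0$ is used. Fix an integer $K\ge4/\theta$, to be chosen independently of $T$, and put $\delta=1/K$. From now on $\Lambda$ may depend on $K$, but \emph{$C$ does not}.

\paragraph{One-step inequalities.}
For $0\le a\le h_0$ and all $x,y$,
\begin{align}
 \|x-a\nabla\phi_t(x)-y\|^2&\le\|x-y\|^2-2\theta a\,\phi_t(x)+\frac{4a}\theta\,\phi_t(y),\label{eq:one}\\
 \|x-y-a(\nabla\phi_t(x)-\nabla\phi_t(y))\|^2&\le\|x-y\|^2-\frac{2\theta a}L\|\nabla\phi_t(x)-\nabla\phi_t(y)\|^2.\label{eq:coco}
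\end{align}
The second inequality follows from cocoercivity. For the first, write $u=\nabla\phi_t(x)$ and $u'=\nabla\phi_t(y)$. Smoothness and convexity give
\[
 2\ip u{x-y}\ge2\phi_t(x)-2\phi_t(y)+\tfrac1L\|u-u'\|^2\ge2\theta\phi_t(x)+h_0\|u\|^2-\tfrac4\theta\phi_t(y).
\]
The last step uses $\|u-u'\|^2\ge(1-\theta)\|u\|^2-\|u'\|^2/\theta$ and $\|\nabla\phi_t\|^2\le2L\phi_t$.

We next remove the noise. Suppose $I_t=1$ and let $a_t\in[h_t,h_{t-1}]$ be $\mathcal F_t$-measurable. Let $y$, $a\in[0,h_0]$ and $\lambda\in(0,h_0]$ be predictable, with $\|y-x^\star\|\le R$. Put $y^+=y-a\nabla\phi_t(y)$. Then
\begin{equation}\label{eq:noise}
 \E_t\|x_t-a_tg_t-y^+\|^2\le\E_t\|x_t-a_tu_t-y^+\|^2+\lambda(\Delta_t+\Delta(y))+CR^2v/\lambda .
\end{equation}
Indeed, the difference of the two squares is
\[
 -2a_t\ip{\xi_t}{x_t-y}+2a_t\ip{\xi_t}{a_tu_t-a\nabla\phi_t(y)}+a_t^2\|\xi_t\|^2 .
\]
In the first term, replacing $a_t$ by $a_t-h_{t-1}$ does not change the conditional mean, and $|a_t-h_{t-1}|\le\eta\|g_t\|/b_0^2$. By Cauchy--Schwarz, the difference has conditional mean at most $CR\bigl(v+\sqrt{v(\Delta_t+\Delta(y))}\bigr)$. Young's inequality gives \eqref{eq:noise}.

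\paragraph{Two crude bounds.}
Let $\underline h=\eta/(B+LR+1)$ and suppose $I_t=1$. Then $h_t\ge\underline h$ unless $\|\xi_t\|>1$, which has probability at most $v$. Hence $\E_t[h_t\phi_t(x_t)]\ge\underline h(\Delta_t-LR^2v/2)$. Combine \eqref{eq:one} with \eqref{eq:noise}, taking $a_t=h_t$, $y^+=y$ and $\lambda=\theta\underline h$:
\[
 \E_t\|x_{t+1}-y\|^2\le\|x_t-y\|^2-\theta\underline h\,\Delta_t+C\Delta(y)+\Lambda v .
\]
Telescoping with $y=x^\star$, and then with $y=x_k$ for any $k\le T$, gives
\begin{equation}\label{eq:crude}
 \sum_{t=1}^T\E[I_t\Delta_t]\le\Lambda,\qquad
 \sum_{t=k}^T\E_k[I_t\Delta_t]\le\Lambda\,(T-k+1)(\Delta_k+v).
\end{equation}

\paragraph{A window with nearly constant stepsize.}
While the accumulator barely moves, the second bound can be localized to the end of the window at a cost that is polylogarithmic in $K$.

\begin{lemma}\label{lem:window}
Let $1\le k\le T$ and $n=T-k+1$, and let $m$ be an integer with $m\le n\le Km$. For $t\ge k$ put $J_t=I_t\one\{b_{t-1}\le(1+\delta)b_{k-1}\}$. Then
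\[
 \frac1m\sum_{t=T-m+1}^T\E_k[J_t\Delta_t]\le C(\log K)^3(\Delta_k+\Lambda v).
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal F_{k-1}$. We may assume $I_k=1$. Put $h=h_{k-1}\ge\eta/B$, $a_t=\max\{h_t,h/(1+\delta)\}$ and $p_t=\E_k[J_t\Delta_t]$. Then $(1-\delta)h\le a_t\le h$. If $J_t=1$ then $a_t\in[h_t,h_{t-1}]$, and if $J_{t+1}=1$ then $a_t=h_t$. So \eqref{eq:noise} with $\lambda=\delta h$ gives
\begin{equation}\label{eq:J}
 \E_t\bigl[J_{t+1}\|x_{t+1}-y^+\|^2\bigr]\le J_t\Bigl[\E_t\|x_t-a_tu_t-y^+\|^2+\delta h\bigl(\Delta_t+\Delta(y)+\Lambda v\bigr)\Bigr].
\end{equation}
Let $S=\Delta_k+\Lambda v$, with this $\Lambda$.

\emph{Step 1: the whole window.} Sum \eqref{eq:J} with $y=y^+=x_k$ and use \eqref{eq:one}. Since $2\theta(1-\delta)-\delta\ge\theta$, dividing by $hn$ gives $P(n)\le CS$.

\emph{Step 2: the frozen run, following \cite{sk}.} Let $y_k=x_k$ and $y_{t+1}=y_t-h\nabla\phi_t(y_t)$. By \eqref{eq:coco}, $\|y_t-x^\star\|\le R$. By \eqref{eq:one}, for every $j\ge1$,
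\begin{equation}\label{eq:frozen}
 \E_k\|y_{k+j}-x_k\|^2+2\theta h\sum_{t=k}^{k+j-1}\E_k\Delta(y_t)\le\frac{4hj}\theta\Delta_k .
\end{equation}
Put $u_t'=\nabla\phi_t(y_t)$ and $\gamma_t=(\E_k\|u_t'\|^2)^{1/2}$. Start a second frozen run $\tilde y$ at $\tilde y_{k+j}=x_k$, using the same $\phi_t$ for $t\ge k+j$. The samples are i.i.d., so $\E_k\|\nabla\phi_t(\tilde y_t)\|^2=\gamma_{t-j}^2$. The triangle inequality in $L^2$, \eqref{eq:coco} and \eqref{eq:frozen} give
\[
 \sum_{t\ge k+j}(\gamma_t-\gamma_{t-j})^2\le\sum_{t\ge k+j}\E_k\|u_t'-\nabla\phi_t(\tilde y_t)\|^2\le\frac L{2\theta h}\E_k\|y_{k+j}-x_k\|^2\le Cj\Delta_k .
\]
Let $G(j)$ be the root mean square of $\gamma_{T-j+1},\dots,\gamma_T$. If $2j\le n$, the root mean squares of the last two blocks of length $j$ differ by at most $C\sqrt{\Delta_k}$, and $G(2j)$ lies between them. Hence $G(j)\le G(2j)+C\sqrt{\Delta_k}$. If $n/2<j\le n$, then $G(j)^2\le C\Delta_k$ by \eqref{eq:frozen}. After at most $\log_2K$ doublings,
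\begin{equation}\label{eq:G}
 G(j)^2\le C(\log K)^2\Delta_k\qquad(m\le j\le n).
\end{equation}

\emph{Step 3: comparison with the actual run.} Write
\[
 x_t-a_tu_t-y_{t+1}=\bigl[x_t-y_t-a_t(u_t-u_t')\bigr]+(h-a_t)u_t'
\]
and expand the square. Bound the square of the bracket by \eqref{eq:coco}. We have $0\le h-a_t\le\delta h$, and convexity gives $\ip{u_t'}{x_t-y_t}\le\phi_t(x_t)$. The remaining terms are at most $C\delta h^2(\|u_t\|^2+\|u_t'\|^2)$. Therefore
\[
 \|x_t-a_tu_t-y_{t+1}\|^2\le\|x_t-y_t\|^2-\frac{\theta h}L\|u_t-u_t'\|^2+C\delta h\bigl(\phi_t(x_t)+\phi_t(y_t)\bigr).
\]
Sum \eqref{eq:J} with $y=y_t$ and $y^+=y_{t+1}$. By Step~1 and \eqref{eq:frozen},
\[
 \sum_{t=k}^T\E_k\bigl[J_t\|u_t-u_t'\|^2\bigr]\le C\delta nS\le CmS.
\]
Together with \eqref{eq:G}, this gives
\begin{equation}\label{eq:u}
 \frac1j\sum_{t=T-j+1}^T\E_k\bigl[J_t\|u_t\|^2\bigr]\le C(\log K)^2S\qquad(m\le j\le n).
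\end{equation}

\emph{Step 4: function values.} Let $s=T-j+1$ with $m<j\le n$. For $t\ge s$, convexity gives
\[
 \|x_t-a_tu_t-x_s\|^2\le\|x_t-x_s\|^2-2(1-\delta)h\,\phi_t(x_t)+2h\,\phi_t(x_s)+hh_0\|u_t\|^2 .
\]
Sum \eqref{eq:J} from time $s$ with $y=y^+=x_s$. Using $J_t\le J_s$ and \eqref{eq:u}, we get
\[
 (2-3\delta)P(j)\le(2+\delta)p_s+C(\log K)^2S .
\]
Lemma~\ref{lem:suffix} applies with $\kappa=2/K$ and $H\le1+\log K$, so that $\kappa H\le2$. With Step~1, it gives $P(m)\le C(\log K)^3S$.
\end{proof}

\paragraph{Combining the scales.}
Choose $0\le M=O(\log\log T)$ such that $(1+\delta)^{-M}K\Lambda\le1$, where $\Lambda$ is the factor in the second bound of \eqref{eq:crude}. Define
\[
 W_t=I_t\,(b_0/b_{t-1})^M,\qquad q_t=\E[W_t\Delta_t],\qquad A(j)=\frac1j\sum_{t=T-j+1}^Tq_t .
\]
In the notation of Lemma~\ref{lem:window}, we have $W_t\le W_k\bigl(J_t+(1+\delta)^{-M}I_t\bigr)$ for $t\ge k$. The weight $W_k\le1$ is $\mathcal F_{k-1}$-measurable. Lemma~\ref{lem:window} and \eqref{eq:crude} therefore give
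\[
 A(m)\le C(\log K)^3\,q_{T-n+1}+\Lambda v\qquad(m\le n\le Km\le T).
\]
There are at least $Km/2$ admissible values of $n$, so one of them has $q_{T-n+1}\le2A(Km)$. Since $C$ does not depend on $K$, we can fix $K$ with $2C(\log K)^3\le K^{\varepsilon/2}$. Then
\[
 A(m)\le K^{\varepsilon/2}A(Km)+\Lambda/T\qquad(Km\le T).
\]
For the largest power $K^i\le T$, the first bound in \eqref{eq:crude} gives $A(K^i)\le\Lambda/T$. Iterating downwards, $q_T=A(1)\le\Lambda T^{-1+\varepsilon/2}$. On $\mathcal G$,
\[
 1/W_T\le(B/b_0)^M=\exp\bigl(O((\log\log T)^2)\bigr)=T^{o(1)}.
\]
Thus $\E\Delta_T=O(T^{-1+\varepsilon})$, with a constant that depends only on $L,\sigma,b_0,\eta,D,\varepsilon$. This completes the proof of \eqref{eq:main}.\qed

\subsection{The matching lower bound}
Let $a=\frac\sigma{64}\sqrt{\log T/T}\le\sigma/2$. Define $f$ by $f(0)=0$ and $f'(x)=\min\{Lx_+,a\}$. It is convex and $L$-smooth, and $f(x)\ge ax_+-a^2/(2L)$. Take $x_1=x^\star=0$ and i.i.d.\ additive noise $\xi_t$, uniform on $\{-\sigma,\sigma\}$.

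Put $\bar b_t=(b_0^2+\sigma^2t)^{1/2}$. The triangle inequality in $\ell^2$ gives $|b_t-\bar b_t|\le a\sqrt t$. Hence
\[
 \Bigl|\frac{g_t}{b_t}-\frac{\xi_t}{\bar b_t}\Bigr|\le\frac{2a}{b_t}\le\frac{4a}{\sigma\sqrt t}.
\]
So $Y=-\eta\sum_{t<T}\xi_t/\bar b_t$ satisfies $|x_T-Y|\le\frac\eta8\sqrt{\log T}$. This symmetric Rademacher sum has $\E Y^2\sim\eta^2\log T$ and $\E Y^4\le3(\E Y^2)^2$. By H\"older's inequality, $\E Y_+\ge\frac12\sqrt{\E Y^2/3}\ge\frac\eta4\sqrt{\log T}$ for large $T$. Therefore
\[
 \E\Delta_T\ge\frac{a\eta}8\sqrt{\log T}-\frac{a^2}{2L}\ge\frac{\eta\sigma\log T}{1024\sqrt T}
\]
for all sufficiently large $T$.\qed

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}
If $\eta L>2b_0$, Theorem~\ref{thm:det} excludes a universal rate. For $d>2$, add coordinates on which $f$ does not depend.

Now let $\eta L\le2b_0$. Constants may also depend on the number of blocks. Put $p_t=\E\Delta_t\le LD^2/2$. It suffices to bound $p_{T+1}$ for large $T$. Let $\gamma_{t,i}$ be block $i$ of $\nabla f(x_t)$, so that $\|\gamma_{t,i}\|\le LD$. Define
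\[
 v_i=\E\|\xi_{t,i}\|^2,\qquad \tilde b_{t,i}=\bigl(b_{t-1,i}^2+\|\gamma_{t,i}\|^2\bigr)^{1/2}.
\]
Throughout, $T/2<s\le T$ and $j=T-s+1$.

\paragraph{Step 1: the noise is small relative to the accumulator.}
We claim that, for $T/2<t\le T$,
\begin{equation}\label{eq:inv}
 v_i\,\E b_{t-1,i}^{-2}\le C\log T/T,\qquad v_i\,\E b_{t-1,i}^{-1}\le C/\sqrt T .
\end{equation}
This is clear if $v_i\le1/T$. Otherwise, \eqref{eq:trunc} and $\E_r\|g_{r,i}\|^2=\|\gamma_{r,i}\|^2+v_i$ give $\E_r\|g_{r,i}\|^4\le\Lambda_1\E_r\|g_{r,i}\|^2$ for all $r$, with $\Lambda_1=C\log T$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
 \E_r\exp(-\|g_{r,i}\|^2/\Lambda_1)\le\exp\bigl(-v_i/(2\Lambda_1)\bigr).
\]
Iterated conditioning and Markov's inequality yield
\[
 v_i\,\mathbb P\bigl\{b_{t-1,i}^2\le v_i(t-1)/4\bigr\}\le v_i\,e^{-v_i(t-1)/(4\Lambda_1)}\le\frac{4\Lambda_1}{t-1}.
\]
Splitting on this event and using $b_{t-1,i}\ge b_0$ proves \eqref{eq:inv}.

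\paragraph{Step 2: descent.}
Smoothness gives $f(x_{t+1})-f(x_t)\le\sum_i\omega_i(g_{t,i})$, where
\[
 \omega_i(g)=-\eta\ip{\gamma_{t,i}}{\Psi(g/b_{t-1,i})}+\frac{L\eta^2}2\|\Psi(g/b_{t-1,i})\|^2,\qquad\Psi(z)=\frac z{\sqrt{1+\|z\|^2}}.
\]
The map $\Psi$ and its first two derivatives are bounded by absolute constants, so $\|\nabla^2\omega_i\|\le C/b_{t-1,i}^2$. The noise has mean zero, so Taylor's formula gives $\E_t\omega_i(g_{t,i})\le\omega_i(\gamma_{t,i})+Cv_i/b_{t-1,i}^2$. Since $\eta L\le2b_0$,
\[
 \omega_i(\gamma_{t,i})=-\frac{\eta\|\gamma_{t,i}\|^2}{\tilde b_{t,i}}\Bigl(1-\frac{\eta L}{2\tilde b_{t,i}}\Bigr)\le-\eta(\tilde b_{t,i}-b_{t-1,i})\Bigl(1-\frac{b_0}{\tilde b_{t,i}}\Bigr).
\]
Summing and using \eqref{eq:inv},
\begin{equation}\label{eq:Phi}
 0\le\eta\sum_{t=s}^T\sum_i\E\Bigl[(\tilde b_{t,i}-b_{t-1,i})\Bigl(1-\frac{b_0}{\tilde b_{t,i}}\Bigr)\Bigr]\le p_s-p_{T+1}+\frac{Cj\log T}T=:\Phi_s .
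\end{equation}

\paragraph{Step 3: growth of the accumulators.}
Let $\lambda=T^{-1/4}$. Call $t\in[s,T]$ \emph{critical} for block $i$ if $\tilde b_{t,i}\le(1+\lambda)b_0$. This event is predictable. If there are critical times, let $\tau$ be the last one. The increments of $b_{t,i}$ at critical times total at most
\[
 b_{\tau,i}-b_0\le\lambda b_0+\|\xi_{\tau,i}\|\le\lambda(b_0+1)+\frac1\lambda\sum_{t=s}^T\|\xi_{t,i}\|^2\,\one\{b_{t-1,i}\le2b_0\}.
\]
By \eqref{eq:inv}, the right side has expectation at most $C\lambda+Cj\log T/(\lambda T)$.

At a noncritical time, $1-b_0/\tilde b_{t,i}\ge\lambda/2$. Jensen's inequality gives $\E_tb_{t,i}\le\tilde b_{t,i}+v_i/(2b_{t-1,i})$. By \eqref{eq:inv} and \eqref{eq:Phi}, the noncritical increments thus have total expectation at most $2\Phi_s/(\eta\lambda)+Cj/\sqrt T$. Since $\log T/(\lambda T)\le C/\sqrt T$,
\begin{equation}\label{eq:growth}
 \sum_i\E[b_{T,i}-b_{s-1,i}]\le\frac{2\Phi_s}{\eta\lambda}+C\lambda+\frac{Cj}{\sqrt T}.
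\end{equation}

\paragraph{Step 4: suffix averaging.}
Apply \eqref{eq:regret} with $y=x_s$ and $\rho=2D$. By convexity, \eqref{eq:growth} and $\Phi_s\ge0$, there is an integer $K\in[1/\lambda,C/\lambda]$, independent of $s$, such that
\[
 \sum_{t=s}^T(p_t-p_s)\le K\Phi_s+C\lambda+Cj/\sqrt T .
\]
We have $\lambda\le K/\sqrt T$ and $K\log T/T\le C/\sqrt T$. Inserting the definition of $\Phi_s$ therefore gives
\[
 \frac1{j+K}\Bigl(\sum_{t=s}^Tp_t+Kp_{T+1}\Bigr)\le p_s+\frac C{\sqrt T}.
\]
This is the hypothesis of Lemma~\ref{lem:suffix} for the sequence $p_1,\dots,p_T$ followed by $K$ copies of $p_{T+1}$, with $\kappa=0$, $m=K$ and $n=K+\lfloor T/2\rfloor$. Finally, \eqref{eq:regret} from time $1$ with $y=x^\star$ gives $\sum_{t\le T}p_t\le C\sum_i\E b_{T,i}\le C\sqrt T$. We conclude that
\[
 p_{T+1}\le\frac{C\sqrt T+KLD^2/2}n+\frac{C\log T}{\sqrt T}\le\frac{C\log T}{\sqrt T},
\]
which proves the theorem.\qed

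\end{document}
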